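# When can the full-sample linear predictor be learned?

Claude

*Autonomous unpublished manuscript*

## Abstract

The best linear predictor of $X_{n+1}$ from $X_1,\dots,X_n$ has $n$ unknown coefficients. We determine when its mean squared error can be attained from a single realization, uniformly over stationary series whose autocovariances obey a given envelope $|\gamma_k|\le w_k$. No lower bound on the spectral density and no mixing condition is imposed. Uniformly consistent prediction is impossible for every polynomial envelope, even for Gaussian series. It is possible for every envelope that decays faster than all polynomials. For $w_k=A\exp(-k^a)$, the minimax excess error, averaged over sample sizes between $n$ and $2n$, is $n^{-a}$ for $a<1/2$ and $n^{-1}$ for $a>1/2$, up to logarithmic factors. The same threshold decides whether the full sample is needed. For $a>1/2$, any autoregressive order $p\to\infty$ suffices. For $a<1/2$, the best predictor of order $p$ is uniformly adequate if and only if $p/n\to1$.

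## 1 Introduction

Suppose that $X_1,\dots,X_n$ are observed from a centered stationary series with autocovariances $\gamma_k$. Write $\Gamma_n=[\gamma_{|i-j|}]_{i,j=1}^n$ and $\gamma(n)=(\gamma_1,\dots,\gamma_n)'$. The *oracle* predictor is

$$\tilde X_{n+1}=\sum_{j=1}^n\phi_j(n)X_{n+1-j},\qquad \phi(n)=\Gamma_n^{-1}\gamma(n),\tag{1}$$

and we denote its mean squared error by $\sigma_n^2$.

Bickel and Gel (2011) held that $n$ observations cannot determine these $n$ coefficients well enough for prediction. McMurry and Politis (2015), building on Wu and Pourahmadi (2009), replied with a full-sample predictor that converges to (1). In the published discussion, Hyndman (2015) reported that ordinary autoregressions performed better. Two questions remain: when can the oracle be learned, and when is the whole sample needed?

The theorem of McMurry and Politis assumes a spectral density bounded away from zero. So does the standard theory for fitted autoregressions (Goldenshluger and Zeevi, 2001; Ing and Wei, 2005) and for estimates of $\Gamma_n^{-1}$ (Cai et al., 2013). Under that assumption and summable covariances, a short autoregression already approximates the oracle.

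Without the assumption, consistency results such as those of Györfi and Lugosi (2002) hold process by process and give no uniform guarantee. There is also a substantial theory of $\sigma_n^2$ for a *known* density with deep zeros; see Borichev et al. (2019) and Babayan and Ginovyan (2023). The closest work in method is Han et al. (2024), who bound prediction risk by a coding redundancy plus a memory term, and obtain minimax rates for hidden Markov and renewal processes. In our intermediate regime that memory term does not vanish, because discarding any fixed fraction of the sample has a constant cost.

We answer both questions when the only information about dependence is an envelope $|\gamma_k|\le w_k$. The rates below refer to the excess error averaged over sample sizes in $[n,2n)$.

| Envelope | Minimax excess error | Order $p$ needed to match (1) |
|---|---|---|
| $k^{-s}$, any $s>1$ | bounded away from $0$ | $p/n\to1$ is necessary |
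| $\exp(-k^a)$, $0<a<1/2$ | $n^{-a+o(1)}$ | $p/n\to1$ is necessary and sufficient |
| $\exp(-k^a)$, $1/2<a\le1$ | $n^{-1+o(1)}$ | $p\to\infty$ is sufficient |

Section 2 defines the risks and the predictor, and Section 3 states the results. Section 4 presents the determinant inequalities behind the upper bounds. Section 5 concludes, and Section 6 contains the proofs.

## 2 Estimation set-up

### 2.1 Assumptions and risks

Let $w_0\ge w_1\ge\cdots>0$ be summable. Let $\mathcal P(w)$ be the class of real, centered, strictly stationary series that satisfy the following.

**Assumption 1.** $|\gamma_k|\le w_k$ for all $k\ge0$.

**Assumption 2.** $E\exp\{X_0^2/(4w_0)\}\le2$.

The second assumption concerns only the marginal law, and for Gaussian series it follows from the first. After rescaling the data, we assume $\sum_{k\in\mathbb Z}w_{|k|}\le1/4$.

Integrals over the circle are taken with respect to $dm=d\omega/2\pi$. The spectral density is $f_0(\omega)=\sum_k\gamma_ke^{-ik\omega}$, so $0\le f_0\le1/4$.

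A predictor $\hat X_{t+1}$ is any measurable function of $X_1,\dots,X_t$. Its excess error is $r_t=E(X_{t+1}-\hat X_{t+1})^2-\sigma_t^2$. For Gaussian series this equals $E(\hat X_{t+1}-\tilde X_{t+1})^2$. Define

$$R_n=\inf_{\hat X}\sup_{\mathcal P(w)}r_n,\qquad \bar R_n=\inf_{\hat X}\sup_{\mathcal P(w)}\frac1n\sum_{t=n}^{2n-1}r_t .$$

Note that $0\le\bar R_n\le\max_{n\le t<2n}R_t$.

### 2.2 The predictor

We average full-length Yule–Walker predictors. Fix a horizon $n$ and a finite set $\mathcal B$ of bounded nonnegative functions on the circle. Let $\pi$ be the law of the random spectral measure

$$\mu=(1-1/n)\,b\,dm+\sum_{\omega\in S}e^{-j(\omega)}\delta_\omega .\tag{2}$$

Here $b$ is uniform on $\mathcal B$, and $S$ is a Poisson process of intensity $m$. The marks $j(\omega)$ take the value $j\ge0$ with probability $1/\{(j+1)(j+2)\}$. All these choices are independent. The function $b$ will describe the spectrum where it is not too small, and the atoms will account for the rest.

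Let $Y^\mu_{t+1}$ be the real part of the best order-$t$ linear predictor for $\mu$, or $0$ if its equations are singular. Let $[x]$ denote $x$ clipped to $[-M,M]$, where $M\ge1$. For $t_0\le t<n$, put

$$\check X_{t+1}=\frac{\int[Y_{t+1}^\mu]W_t\,d\pi}{\int W_t\,d\pi},\qquad W_t=\exp\Big\{-\frac1{8M^2}\sum_{s=t_0}^{t-1}\big([X_{s+1}]-[Y^\mu_{s+1}]\big)^2\Big\}.\tag{3}$$

For $\bar R_n$ we use (3) with horizon $2n$ and $t_0=n$. For $R_n$ we use horizon $n+1$ and $t_0=n-h$, and apply each rule to the most recent data:

$$\hat X_{n+1}=\frac1{h+1}\sum_{t=n-h}^n\check X_{t+1}(X_{n-t+1},\dots,X_n).\tag{4}$$

Exponential weighting is standard (Cesa-Bianchi and Lugosi, 2006). The averaging in (4) follows Yang and Barron (1999) and Han et al. (2024), but with a short window. The choices of $\mathcal B$, $M$ and $h$ depend only on $w$ and $n$.

## 3 Asymptotic results

Throughout, $c$ and $C$ are positive constants that may depend on $w$, and $n$ is sufficiently large. All lower bounds hold already for Gaussian series.

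### 3.1 Prediction using the full sample

Call $w$ *rapidly decreasing* if $k^sw_k\to0$ for every $s$.

**Theorem 1.**

(a) *If $w$ is rapidly decreasing, then $R_n\to0$.*

(b) *If $w_k\ge c(1+k)^{-s}$ for some $s$ and all $k$, then $\liminf R_n>0$ and $\liminf\bar R_n>0$.*

Thus, whenever $\log(1/w_k)/\log k$ has a limit, the oracle is uniformly learnable if and only if that limit is infinite.

**Theorem 2.** *Let $w_k=A\exp(-k^a)$.*

(a) *If $0<a<1/2$, then*

$$c\,n^{-a}(\log n)^{-2}\le\bar R_n\le n^{-a}(\log n)^C,\qquad R_n\le n^{-a/(2+2a)}(\log n)^C .$$

(b) *If $1/2<a\le1$, then both $R_n$ and $\bar R_n$ lie between $c/n$ and $(\log n)^C/n$.*

**Remark 1.** The series used for Theorem 1(b) have smooth, strictly positive spectral densities, bounded below by a negative power of $n$. Exact zeros are therefore not needed for the obstruction.

**Remark 2.** The following heuristic explains the rates. A spectral valley of depth $e^{-K}$ and width $1/K$ changes the innovation variance by only a constant factor. If $e^{-K}\approx w_{\nu n}$, the envelope allows arbitrary structure at lags up to $\nu n$ on the valley floor. Learning that structure costs about $(\log\nu)/K$ per observation. For a polynomial envelope and $\nu=n$, this cost is a constant. When $a>1/2$, the walls of a deep valley must be so wide that the series becomes almost deterministic.

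### 3.2 Prediction using the partial sample

Let $\Delta(p,n)=\sup_{\mathcal P(w)}(\sigma_p^2-\sigma_n^2)$. This is the price of using only the last $p$ observations when the autocovariances are known.

**Theorem 3.**

(a) *If $w$ is rapidly decreasing and $p_n/n\to1$ with $p_n\le n$, then $\Delta(p_n,n)\to0$.*

(b) *If $w_k\ge c\exp(-k^a)$ for some $a<1/2$, then $\Delta(p,n)\ge c'(1-p/n)$ whenever $n-p\ge3\sqrt n\log n$.*

(c) *If $w_k=A\exp(-k^a)$ with $1/2<a\le1$, then $\Delta(p,n)\le(\log p)^C/p$ for all large $p$ and all $n\ge p$.*

**Remark 3.** For $w_k=A\exp(-k^a)$ with $a<1/2$, the data-based predictor (4) uniformly attains $\sigma_n^2$. An autoregression of order $0.99n$ does not, even when it is given the true coefficients.

## 4 Determinant inequalities

For a positive continuous function $f\le1$, put

$$v(\omega)=(1,e^{i\omega},\dots,e^{i(n-1)\omega})',\qquad \Gamma_n(f)=\int vv^*f,$$

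$$u=-\log f,\qquad \ell_t=-\log\sigma_t^2(f),\qquad L_n=\sum_{t<n}\ell_t=-\log\det\Gamma_n(f).$$

The sequence $\ell_t$ is nonnegative and nondecreasing. Define also

$$k_n^f(\omega)=v^*\Gamma_n(f)^{-1}v=\max_{\deg p<n}\frac{|p(e^{i\omega})|^2}{\int|p|^2f},\qquad\rho_n=k_n^ff,\qquad g_n=\rho_n/n .$$

The function $g_n$ is a probability density. It describes how the $n$ degrees of freedom of the sample are distributed over frequencies.

For a probability density $g$ with Fourier coefficients $\hat g_k$, let

$$\mathcal E(g)=\sum_{k\ge1}|\hat g_k|^2/k,\qquad H(g)=\int g\log g .$$

**Proposition 1.** *For every $n\ge1$ and every bounded probability density $g$,*

$$n\int ug_n+n^2\mathcal E(g_n)\ \le\ L_n\ \le\ n\int ug+n^2\mathcal E(g)+nH(g).\tag{5}$$

These are finite-sample inequalities in the spirit of the Coulomb gas approximation of Dyson (1962). The left one is a dual form of the strong Szegő theorem. The right one uses a change of variables in Heine's integral, a device employed by Johansson (1988) and Shcherbina (2014).

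**Corollary 1.** *We have $\int\rho_nu\le L_n$ and $L_{2n}\le4L_n+2nH(g_n)$. Moreover, for $1\le h<n/2$,*

$$\ell_n-\ell_{n-h}\le\frac{8hL_n}{n^2}+\frac{2n}hH(g_n).\tag{6}$$

Inequality (6) rules out a sudden drop in the oracle error near sample size $n$. It applies even when that error is still far from its limit.

## 5 Conclusions

Without a spectral lower bound there are two distinct thresholds. Superpolynomial decay makes the full-sample oracle uniformly learnable. On the scale $\exp(-k^a)$, only $a>1/2$ is shown to make short autoregressions adequate, and for $a<1/2$ they are inadequate. Between the two thresholds, full-sample prediction is both possible and necessary.

We have not determined the rate at $a=1/2$. For $a<1/2$, the exponent is sharp for $\bar R_n$, while our bounds for $R_n$ do not match. The predictor establishes what is statistically attainable, and we make no claim that it is computationally efficient.

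## 6 Technical proofs

We use three classical facts; see Borwein and Erdélyi (1995).

**(F1)** Remez's inequality: if $T$ is a real polynomial of degree less than $d$, $I$ is an interval, and $E\subset I$ has $|E|\ge\lambda|I|$, then $\sup_I|T|\le(4/\lambda)^{d-1}\sup_E|T|$.

**(F2)** If $P>0$ is a trigonometric polynomial of degree $q$, then $k_n^PP\le n+q$. This follows from Fejér–Riesz factorization and the Cauchy–Schwarz inequality.

**(F3)** For $r\ge1$ and $0<\delta<\pi$, there is a polynomial $p$ of degree $r$ with $|p(e^{i\omega})|\le1$ for $\delta\le|\omega|\le\pi$ and $|p(1)|^2\ge e^{r\delta}/4$. One may take $e^{ir\omega/2}T_r\{\cos(\omega/2)/\cos(\delta/2)\}$, where $T_r$ is the Chebyshev polynomial.

### 6.1 The determinant inequalities

*Proof of Proposition 1.* Heine's formula (Simon, 2005) states that

$$\det\Gamma_n(f)=\frac1{n!}\int\prod_jf(\omega_j)\prod_{j\ne k}|e^{i\omega_j}-e^{i\omega_k}|\,dm^n .$$

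Hence $\varphi\mapsto\log\det\Gamma_n(e^\varphi)$ is convex. Its gradient at $-u$ is $\rho_n$.

Let $\varphi$ be a real trigonometric polynomial of mean zero. By the strong Szegő theorem, $\log\det\Gamma_n(e^\varphi)$ converges to $\sum_{k\ge1}k|\hat\varphi_k|^2$. It is nondecreasing in $n$, because $\sigma_n^2(e^\varphi)\ge1$. Therefore

$$-L_n+\int\rho_n(\varphi+u)\le\sum_{k\ge1}k|\hat\varphi_k|^2 .$$

Take $\hat\varphi_k=(\widehat{\rho_n})_k/|k|$ for $0<|k|\le q$, and let $q\to\infty$. This gives the left inequality.

For the right inequality, bounded approximation reduces the claim to positive continuous $g$. Let $\Phi$ be the increasing circle diffeomorphism that carries $m$ to $g\,dm$, so that $\Phi'=1/(g\circ\Phi)$. Put

$$\Xi(x,y)=\log\frac{|e^{i\Phi(x)}-e^{i\Phi(y)}|}{|e^{ix}-e^{iy}|}.$$

Substitute $\omega_j=\Phi(x_j)$ in Heine's formula and apply Jensen's inequality:

$$-L_n\ge E\Big[-\sum_ju(\Phi(x_j))+\sum_j\log\Phi'(x_j)+\sum_{j\ne k}\Xi(x_j,x_k)\Big].$$

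Here $(x_j)$ is the circular unitary ensemble. Its intensity is $n$, and its two-point intensity is $n^2-|\sum_{k<n}e^{ik(x-y)}|^2$. The first two sums have means $-n\int ug$ and $-nH(g)$.

The Fourier series of $\log|1-e^{ix}|$ gives $\iint\Xi=-\mathcal E(g)$. For $0<s<2\pi$, the increment $\Phi(x+s)-\Phi(x)$ has mean $s$. Concavity of $\log\sin$ therefore gives $\int\Xi(x,x+s)\,dm(x)\le0$. So the third sum has mean at least $-n^2\mathcal E(g)$. ∎

*Proof of Corollary 1.* The first claim follows from the left side of (5). For the second, also apply the right side at order $2n$ with $g=g_n$.

Applying the right side at orders $n\pm2h$ with $g=g_n$ gives

$$L_{n+2h}+L_{n-2h}-2L_n\le8h^2\mathcal E(g_n)+2nH(g_n).$$

We have $\mathcal E(g_n)\le L_n/n^2$. The left side equals $\sum_{j=0}^{2h-1}(\ell_{n+j}-\ell_{n-2h+j})$, which is at least $h(\ell_n-\ell_{n-h})$. ∎

### 6.2 An oracle inequality

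For $\Lambda\ge1$, let $\mathcal F_n(\Lambda)$ consist of the functions $f=f_0+\eta$ such that $f_0$ is a spectral density obeying the envelope, $e^{-3n}\le\eta\le1/4$, and $L_n(f)\le\Lambda n$.

**Lemma 1.** *Let $1/n\le\epsilon\le1/4$ and $\Lambda=\log(1/\epsilon)$. For each $f_0$ there is $f=f_0+\eta\in\mathcal F_n(\Lambda)\cap\mathcal F_{n+1}(\Lambda)$ with $\sigma_t^2(f)\le\sigma_t^2(f_0)+\epsilon$ for $n\le t<2n$.*

*Proof.* Take the least $\eta\ge e^{-3n}$ with $\sigma_n^2(f_0+\eta)\ge\epsilon$. Then $\eta\le\epsilon$ and $\ell_n\le\Lambda$.

If $\eta>e^{-3n}$, then $\sigma_t^2(f)\le\sigma_n^2(f)=\epsilon$. Otherwise, use the prediction-error polynomial of $f_0$. It is monic with zeros in the closed unit disk, so it is bounded by $2^t$ on the circle. Thus $\sigma_t^2(f)\le\sigma_t^2(f_0)+16^ne^{-3n}$. ∎

For $f\in\mathcal F_n(\Lambda)$, $K\ge\log n$ and $\kappa>0$, consider two conditions:

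**(A)** $\log\{n(1+\rho_n)\}\le\kappa\max(u,K)$ everywhere.

**(B)** Some $b\in\mathcal B$ satisfies $0\le b\le f$ and $\int_{\{u\le K\}}k_n^f(f-b)\le1$.

**Lemma 2.** *Let the series belong to $\mathcal P(w)$ and have spectral density $f_0$. Suppose that $f=f_0+\eta\in\mathcal F_n(\Lambda)$ satisfies (A) and (B). Put $\mathcal C=\log|\mathcal B|+\log n+\kappa(K+\Lambda n)$. Then*

$$\sum_{t=t_0}^{n-1}\big\{E(X_{t+1}-\check X_{t+1})^2-\sigma_t^2(f)\big\}\le CM^2\mathcal C+C(n-t_0)e^{-M^2/2}.$$

The proof uses the determinant-tilted Poisson sampling of Dereziński et al. (2020). Approximation of Toeplitz matrices by a few frequencies also appears in Eldar et al. (2020).

*Proof.* **Step 1: a distribution on spectral measures.** Put

$$\psi=f-(1-1/n)b,\qquad y=\psi^{1/2}\Gamma_n(f)^{-1/2}v .$$

Then $f/n\le\psi\le f$, $|y|^2\le\rho_n$, and $\int_{\{u\le K\}}|y|^2\le2$. Let

$$G=I-\int yy^*+\sum_{\omega\in S}y(\omega)y(\omega)^*\succeq0 .$$

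Under the Poisson law, for every fixed matrix $B$,

$$E\det\Big(B+\sum_Syy^*\Big)=\det\Big(B+\int yy^*\Big).\tag{7}$$

To see this, expand the determinant about $B$. Terms containing a repeated point vanish, because $yy^*$ has rank one. The Poisson factorial moment formula evaluates the remaining terms. Differentiating (7) in $B$ gives the same identity for adjugates. In particular, $E\det G=1$ and $E\operatorname{adj}G=I$.

Define a law $Q$ for (2) as follows. Keep $b$ fixed, tilt the law of $S$ by $\det G$, and set $j(\omega)=\lfloor-\log\psi(\omega)\rfloor\le4n$. Then $E_QG^{-1}\preceq E\operatorname{adj}G=I$. By (7) and Mecke's formula, $S$ has intensity $1+|y|^2$ under $Q$.

Put $\Sigma=\sum_S\log\{n(1+|y|^2)\}$. Jensen's inequality, (A) and Corollary 1 give

$$E_Q\Sigma=\int(1+|y|^2)\log\{n(1+|y|^2)\}\le\log\{n(n+1)\}+2\kappa K+\kappa L_n\le C\mathcal C .$$

We have $\det G\le\prod_S(1+|y|^2)$, and each mark has prior probability at least $cn^{-2}$. Hence $\log(dQ/d\pi)\le\log|\mathcal B|+C\Sigma$, with both laws regarded as laws of $(b,S,j)$.

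**Step 2: prediction error under $Q$.** Let $G'=\Gamma_n(f)^{-1/2}\Gamma_n(\mu)\Gamma_n(f)^{-1/2}$. Since $\psi\le e^{-j}\le e\psi$, we have $G'\succeq G$ and $\log\det G'\le\Sigma$. So the nonnegative quantity

$$\mathcal D=\operatorname{tr}(G'^{-1})-n+\log\det G'$$

satisfies $E_Q\mathcal D\le C\mathcal C$.

Let $s_t=\sigma_t^2(\mu)$, and let $x_t\ge\sigma_t^2(f)$ be the error under $f$ of the order-$t$ predictor for $\mu$. Cholesky factorization gives

$$\mathcal D=\sum_{t<n}\Big\{\frac{x_t}{s_t}-1-\log\frac{\sigma_t^2(f)}{s_t}\Big\}\ge\sum_{t<n}\frac{x_t-\sigma_t^2(f)}{s_t}.$$

Each $s_t$ is at most the total mass of $\mu$. The mean of that mass is at most

$$1+e\int(1+|y|^2)\psi\le1+e(3+ne^{-K})<12 .$$

Let $Q'$ be $Q$ conditioned on the mass being at most $24$, an event of probability at least $1/2$. Then

$$E_{Q'}\sum_{t<n}\{x_t-\sigma_t^2(f)\}\le C\mathcal C,\qquad \mathrm{KL}(Q'\|\pi)\le C\mathcal C .$$

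**Step 3: aggregation.** For $z\in[-M,M]$, the function $x\mapsto\exp\{-(z-x)^2/(8M^2)\}$ is concave on $[-M,M]$. Telescoping $\log\int W_t\,d\pi$ and applying the Gibbs variational inequality gives, for every data sequence,

$$\sum_t([X_{t+1}]-\check X_{t+1})^2\le E_{Q'}\sum_t(X_{t+1}-Y_{t+1}^\mu)^2+8M^2\mathrm{KL}(Q'\|\pi).$$

Since $f_0\le f$, we have $E(X_{t+1}-Y^\mu_{t+1})^2\le x_t$. Removing the clipping on the left costs at most $4EX_0^21_{\{|X_0|>M\}}\le Ce^{-M^2/2}$ per term. ∎

### 6.3 Verification of the conditions

We use the following rounding construction several times. Suppose that

$$\sum_{|k|>q}w_{|k|}\le e^{-2K}/4.\tag{8}$$

Truncate the Fourier series of $f$, round its coefficients, and add a constant. This produces a trigonometric polynomial $P$ of degree at most $q$ with

$$f\le P\le f+e^{-2K},\tag{9}$$

chosen from a fixed set of logarithmic size at most $Cq(K+\log q)$. The function $b=(P-e^{-2K})_+$ then satisfies $0\le f-b\le e^{-2K}$.

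**Lemma 3.** *If $f\in\mathcal F_n(\Lambda)$ satisfies (A), and (8) holds with the same $K$, then $H(g_n)\le\kappa\{K(q+1)/n+2\Lambda\}$.*

*Proof.* Take $P$ from (9). Since $k_n^f\ge k_n^P$, (F2) gives

$$(n-\rho_n)_+\le(n+q-k_n^PP)+k_n^P(P-f).$$

The first term integrates to $q$. Split the integral of the second according to whether $P\ge e^{-K}$. Corollary 1, applied to $P$, bounds it by $ne^{-K}+L_n(P)/K\le1+\Lambda n/K$. Thus

$$\int(g_n-1)_+=\int(1-g_n)_+\le(q+1)/n+\Lambda/K .$$

Finally, $x\log x\le(x-1)_+(1+\log^+x)$. By (A), this gives $H(g_n)\le\kappa K\int(g_n-1)_+ +\kappa\int g_nu$, and the claim follows. ∎

**Lemma 4.** *Let $w$ be rapidly decreasing, and fix $\Lambda$. One can choose $K,\kappa,\mathcal B$ so that (A) and (B) hold throughout $\mathcal F_n(\Lambda)$, with $\mathcal C=o(n)$ and $\sup_fH(g_n)\to0$.*

*Proof.* Let $q=\lfloor\sqrt n\rfloor$. Choose $K\le n^{1/4}$ satisfying (8), with $K/\log n\to\infty$. The rounding construction gives $\log|\mathcal B|=o(n)$. It also gives (B), because $f-b\le e^{-K}f$ on $\{u\le K\}$.

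We next prove that, for each integer $s\ge2$,

$$\rho_n(\omega)\le C_sn^{2s+2}f(\omega)^{-1/s}.\tag{10}$$

On an interval $I$ of length at most $1$, a trigonometric polynomial of degree $n$ has derivative bounded by $Cn^2/|I|$ times its maximum modulus on $I$. This is Videnskii's inequality (Borwein and Erdélyi, 1995). So, if $\deg p<n$, then $|p|^2\ge\frac12\max_I|p|^2$ on a subinterval of relative length $2\lambda$, where $\lambda=c/n^2$.

Take $I\ni\omega$ with $|I|=c_s\lambda f(\omega)^{1/s}$. The $s$th derivatives of $f$ are uniformly bounded over the class. For small $c_s$, the Taylor polynomial at $\omega$ of degree $s-1$ therefore approximates $f$ on $I$ within $\frac12(\lambda/4)^{s-1}f(\omega)$. By (F1), $f\ge\frac12(\lambda/4)^{s-1}f(\omega)$ on $I$, outside a set of relative measure at most $\lambda$. Hence

$$\int|p|^2f\ge c_s'\lambda^s|I|\,f(\omega)|p(e^{i\omega})|^2,$$

which proves (10).

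By (10), condition (A) holds with $\kappa=1/s+C_s(\log n)/K$ for every fixed $s$. We may therefore take $\kappa\to0$. Lemma 3 completes the proof. ∎

For the rest of this subsection, let $w_k=A\exp(-k^a)$ with $0<a<1$, and put $\beta=1/a-1$.

Construction (9) with $K=3n/2$ gives $f\le P\le2f$ with $q\le Cn^{1/a}$. By (F2),

$$\rho_n\le Cn^{1/a},\qquad\text{so (A) holds for every }K\text{ with }\kappa=C(\log n)/K.\tag{11}$$

The envelope also gives $\|f^{(d)}\|_\infty\le(Cd^{1/a})^d$. On any interval $I$, a Taylor polynomial $T$ of degree less than $d$ thus satisfies

$$\sup_I|f-T|\le(C_0|I|d^\beta)^d.\tag{12}$$

Fix a sufficiently small constant $\theta_0$. Dyadic intervals of generation $j$ have length $\delta_j=2\pi2^{-j}$. Define $K_j$ by $C_0\delta_jK_j^\beta=\theta_0$, and call such an interval *deep* if $\sup_If<e^{-K_j}$.

Let $j_0$ be the first generation with $K_j\ge\log(1/\theta_0)$. Let $J$ be the last with $K_j\le n\delta_j/20$, so that $K_J\asymp n^a$. Put $\zeta=n^{-2-1/a}$.

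**Lemma 5.** *There is a constant $C_1\ge2$ such that, for $f\in\mathcal F_n(\Lambda)$ and $j_0\le j\le J$:*

(a) *At most $C\Lambda K_j^{\beta-1}$ intervals of generation $j$ are deep.*

(b) *On each other interval of that generation, $u\le K_j':=K_j(\log n)^{C_1}$ outside a set of relative measure $\zeta$.*

Part (a) uses the trace argument of Berezin (1972). Part (b) is a Remez-type estimate for smooth functions; compare Nazarov et al. (2004).

*Proof.* (a) Take $p$ from (F3) with $r=\lfloor n/2\rfloor$ and $\delta=\delta_j/4$, and normalize it so that $\int|p|^2=1$. The mass of $|p|^2$ outside $[-\delta,\delta]$ is at most $4ne^{-r\delta}\le e^{-K_j}$.

Consider the polynomials $z^sp(ze^{-i\omega})$ for $0\le s<n-r$. Their coefficient vectors are unit vectors. The associated projections, summed over $s$ and integrated over $\omega$, form a diagonal matrix bounded by $I$. Since $-\log\Gamma_n(f)\succeq0$, Jensen's inequality gives

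$$L_n\ge(n-r)\int-\log\Big\{\int|p(e^{i(x-\omega)})|^2f(x)\,dm(x)\Big\}dm(\omega).$$

The inner integral is at most $1$ everywhere. It is at most $2e^{-K_j}$ when $\omega$ lies in the middle half of a deep interval. So the number of deep intervals is at most $C\Lambda/(\delta_jK_j)$, as claimed.

(b) Call $I$ *$(K,\theta)$-regular* if

$$e^{-K}\le\theta\le\theta_0,\qquad C_0|I|K^\beta\le\theta,\qquad \sup_If\ge e^{-K}.$$

For such an interval, take $d=\lceil2K/\log(1/\theta)\rceil\le K$. Then $e^{-3K}\le\theta^d\le e^{-2K}$. By (12) and (F1), every $E\subset I$ of relative measure at least $4\theta^{1/4}$ satisfies

$$\sup_Ef\ge\tfrac12e^{-7K/4}-e^{-2K}>e^{-2K}.\tag{13}$$

Split $I$ into equal pieces of relative length between $4\theta^{1/4}$ and $8\theta^{1/4}$. Each is $(2K,\theta^{9/8})$-regular, provided $8\cdot2^\beta\theta_0^{1/8}\le1$.

An interval that is not deep is $(K_j,\theta_0)$-regular. After $O(\log\log n)$ subdivisions we have $4\theta^{1/4}\le\zeta$, and $K$ has grown by at most a power of $\log n$. A final application of (13) on each piece proves the claim. ∎

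**Lemma 6.** *Let $\Lambda\le C\log n$.*

(a) *If $a<1/2$, there is a set $\mathcal B$ with $\log|\mathcal B|\le n^{1-a}(\log n)^C$ for which (B) holds throughout $\mathcal F_n(\Lambda)$ with $K=K_J$.*

(b) *If $a>1/2$, the same holds with $\log|\mathcal B|\le(\log n)^C$ and $K=3n$. Moreover, $\ell_t-\ell_{\lfloor t/2\rfloor}\le(\log n)^C/n$ for $t=n-1$.*

*Proof.* (a) Select the maximal dyadic intervals that are not deep, among generations $j_0,\dots,J$. They cover $\{u\le K_J\}$, and we set $b=0$ off their union. A selected interval of generation $j>j_0$ has a deep parent. So each generation contributes at most $C\Lambda K_j^{\beta-1}$ selected intervals.

Split each selected interval into at most $(\log n)^C$ equal pieces, so that (12) with $d=\lceil2K_j'\rceil\le n$ gives $|f-T|\le e^{-2K_j'}$ on each piece. The sum of $d$ over all pieces is at most

$$(\log n)^C\sum_{j\le J}K_j^\beta\le n^{1-a}(\log n)^{C'}.\tag{14}$$

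We encode each $T$ through its factors. Rescale the piece to $[-1,1]$. If $\sup|T|<e^{-2K_j'}$, set $b=0$ there. Otherwise write

$$T(x)=c_T\prod_i(\alpha_ix+\alpha_i'),\qquad\max(|\alpha_i|,|\alpha_i'|)=1,$$

with complex coefficients. Each factor has modulus at most $2$ and mean log-modulus at least $-C$. Hence $|\log|c_T||\le Cd$.

Round $\log|c_T|$, $\alpha_i$ and $\alpha_i'$ to precision $\zeta^3$, and call the result $\tilde T$. Set $b=0$ wherever a rounded factor has modulus below $\zeta$. This set has relative measure at most $Cd\zeta$. Elsewhere $\big||\tilde T/T|-1\big|\le Cd\zeta^2\le\zeta$, and we set

$$b=\big\{(1-\zeta)|\tilde T|-e^{-2K_j'}\big\}_+\le f .$$

At those points, $1-b/f\le C\zeta$ whenever $u\le K_j'$. By Lemma 5(b), the integral of $1-b/f$ over the selected intervals is at most $Cn\zeta$. Together with (11), this proves (B).

Each interval and each rounded number can be specified with $O(\log n)$ bits. So (14) gives the bound on $\log|\mathcal B|$.

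(b) Now $\beta<1$. By Lemma 5(a), some generation with $K_j\le(\log n)^C$ has no deep interval, for any $f$ in the class. Put $K'=K_j'$. Lemma 5(b) gives $m\{u>K'\}\le1/(2n)$. Since $\|p\|_\infty^2\le n\int|p|^2$ for $\deg p<n$,

$$\Gamma_n(f)\succeq\tfrac12e^{-K'}I .$$

Apply (9) at level $K'$, with $q\le(\log n)^C$. Then $\int k_n^f(f-b)\le2ne^{-K'}\le1$, which proves (B).

For the last claim, let $P'=P+e^{-2K'}$. We have $\Gamma_n(f)\preceq\Gamma_n(P')\preceq(1+4/n)\Gamma_n(f)$, so it suffices to treat $P'$.

Under $P'$, two blocks of length $t$ separated by $q$ observations are uncorrelated. The Schur complement for the separating block is at least $e^{-2K'}I$. Thus $L_{2t}\le L_{2t+q}\le2L_t+2K'q$. On the other hand, $L_{2t}-2L_t\ge(t/2)(\ell_t-\ell_{\lfloor t/2\rfloor})$. ∎

### 6.4 Upper bounds

Take $f$ from Lemma 1. Because $f\le1$, we have $\sigma_{n-h}^2(f)-\sigma_n^2(f)\le\ell_n-\ell_{n-h}$. Therefore

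$$\sigma_{n-h}^2(f_0)-\sigma_n^2(f_0)\le\epsilon+\ell_n-\ell_{n-h}.\tag{15}$$

By convexity, strict stationarity and Lemma 2 at horizon $n+1$, predictor (4) satisfies

$$r_n\le\epsilon+(\ell_n-\ell_{n-h})+CM^2\mathcal C/h+Ce^{-M^2/2}.\tag{16}$$

*Proof of Theorems 1(a) and 3(a).* Fix $\epsilon$ and $M$, and take $h=\lfloor\epsilon n/\Lambda\rfloor$. Lemma 4 and (6) give $\ell_n-\ell_{n-h}\le8\epsilon+o(1)$, uniformly over the class. By (16), $\limsup R_n\le9\epsilon+Ce^{-M^2/2}$. By (15), $\limsup\Delta(p_n,n)\le9\epsilon$. Let $\epsilon\to0$ and $M\to\infty$. ∎

*Proof of the upper bounds in Theorem 2, and of Theorem 3(c).* Take $\epsilon=1/n$ and $M^2=2\log n$.

Suppose that $a<1/2$. By (11), $H(g_n)\le C\log n$. Corollary 1 then gives $f\in\mathcal F_{2n}(C\log n)$. By (11) and Lemma 6(a), Lemma 2 applies at horizon $2n$ with $\mathcal C\le n^{1-a}(\log n)^C$. This proves the bound on $\bar R_n$.

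Next apply Lemma 3 with $K=n^{a/(1+a)}$ and $q\le CK^{1/a}$. It gives $H(g_n)\le n^{-a/(1+a)}(\log n)^C$. The bound on $R_n$ follows from (6) and (16) with $h=\lfloor n^{1-a/(2+2a)}\rfloor$.

Suppose that $a>1/2$. By inclusion of classes, we may assume $a<1$. Apply (11) and Lemma 6(b) at horizon $n+1$, with $h=\lceil n/2\rceil$. Then (16) bounds $R_n$, and hence $\bar R_n$, by $(\log n)^C/n$. Summing (15) over $n=2p,4p,\dots$ proves Theorem 3(c). ∎

### 6.5 Lower bounds

Suppose that $w_k\ge c\exp(-k^a)$ for some $a<1/2$. This includes all polynomial envelopes.

Choose $\alpha\in(a/(1-a),1)$. Let $e_\alpha(x)=\exp(-x^{-\alpha})$ for $x>0$, and $0$ otherwise. For $0<\delta\le1$, define the even periodic function

$$F_\delta(\omega)=c_0\,e_\alpha(\omega-\delta)\,e_\alpha(2\pi-\delta-\omega),\qquad0\le\omega\le2\pi .$$

It vanishes on $[-\delta,\delta]$. The standard bound $\|e_\alpha^{(k)}\|_\infty\le C^{k+1}k^{k(1+1/\alpha)}$ shows that its Fourier coefficients are at most $Cc_0\exp\{-ck^{\alpha/(1+\alpha)}\}$. For small $c_0$ we therefore have, uniformly in $\delta$,

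$$|(\widehat{F_\delta})_k|\le w_k/4,\qquad\int_{\delta<|\omega|\le\pi}|\log F_\delta|\le C.\tag{17}$$

*Proof of Theorem 3(b).* Take $f=F_\delta$ with $\delta=n^{-1/2}$. Let $g$ equal $0$ on $|\omega|<\delta$, equal $2$ on $\delta\le|\omega|<2\delta$, and equal $1$ elsewhere. Then $|\hat g_k|\le C\min(k\delta^2,1/k)$, so $\mathcal E(g)\le C/n$. Apply (5) at order $2n$ to $f+\eta$, and let $\eta\downarrow0$. This gives $n\ell_n\le L_{2n}\le Cn$, so $\sigma_n^2\ge c$.

Put $h=n-p$. Multiplying a test polynomial by the one in (F3) gives $k^f_{n+1}(0)\ge k^f_{p+1}(0)e^{h\delta}/4$.

Also $k_{n+1}^f(0)=\sum_{t\le n}\varphi_t(1)^2$, where $\varphi_t$ are the orthonormal polynomials for $f$. Put $x_t=\operatorname{artanh}|\phi_t(t)|$. The Durbin–Levinson recursion gives

$$\varphi_t(1)^2\le e^{2x_t}\varphi_{t-1}(1)^2,\qquad\ell_t-\ell_{t-1}=2\log\cosh x_t .$$

Hence $e^{h\delta}/4\le(h+1)\exp(2\sum_{p<t\le n}x_t)$. When $h\ge3\sqrt n\log n$, the mean of these $x_t$ is therefore at least $\delta/4$. Convexity gives $\ell_n-\ell_p\ge ch/n$. Finally, $\sigma_p^2-\sigma_n^2\ge\sigma_n^2(\ell_n-\ell_p)$. ∎

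**Lemma 7.** *Let $\nu$ be an integer with $(\log n)^4\le\nu\le n$. Put $\eta=w_{3\nu n}/2$ and $K=\lceil\log(1/\eta)\rceil$. If $K\le n^{a'}$ for a fixed $a'<1/2$, then $\bar R_n\ge c(\log\nu)/K$.*

*Proof.* **Step 1: the prior.** Put $N=\lceil n/K\rceil$, $\tau=\nu^{-1/4}$ and $d=\lfloor c_1N\rfloor$, where $c_1\le1/100$ is a small constant. Draw $\xi\sim N(0,\varsigma^2I_d)$ with $\varsigma^2=\tau^2/(C_2d\log n)$, and let

$$V(z)=\sum_{k=1}^d\xi_k(z^k-z^{-k}).$$

Bernstein's inequality and a union bound over $Cd$ points show that $\|V\|_\infty\le\tau$ with probability at least $1-n^{-10}$, if $C_2$ is large. On the complementary event, replace $V$ by $0$.

Put $\Psi=(1+V+V^2/2)/(1+\tau^4)$. Since $V$ is purely imaginary on the circle,

$$|\Psi|^2=\frac{1+|V|^4/4}{(1+\tau^4)^2}\in[(1+\tau^4)^{-2},\,1].$$

For an integer delay $1\le D\le2n$ and $z=e^{i\omega}$, define

$$g_\xi=1+2(1-1/\nu)\operatorname{Re}\sum_{l=1}^{\nu-1}(1-l/\nu)\{z^{D+2dK}\Psi(z^K)\}^l,\qquad f_\xi=F_{2\pi/K}+\eta g_\xi.\tag{18}$$

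The Fejér kernel and its harmonic extension are nonnegative, so $g_\xi\ge1/\nu$. Also $g_\xi$ is even, has mean $1$, and has degree at most $3\nu n$. By (17), the Gaussian series with density $f_\xi$ belongs to $\mathcal P(w)$. Its autocovariances at lags below $D$ do not depend on $\xi$.

Monotonicity and summability of $w$ give $K\ge\log\nu$. The Szegő–Kolmogorov formula and (17) then give

$$0\le\ell_t(f_\xi)\le C+(2/K)\log(\nu/\eta)\le C'.\tag{19}$$

For the rest of this proof, take $D=KN\ge n$. Then $g_\xi(\omega)=\tilde g_\xi(K\omega)$ for a trigonometric polynomial $\tilde g_\xi$.

**Step 2: isolating the valley.** Choose $\lambda<1$ with $\lambda(1-a')>a'$. As in the construction of Meyer wavelets, choose an even function $\chi$ supported in $[-2\pi,2\pi]$ with $\sum_k\chi(x+2\pi k)^2=1$. Normalizing a Gevrey bump gives such a function whose inverse Fourier transform satisfies $|\check\chi(x)|\le C\exp(-|x|^\lambda)$. Put

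$$Z_j=(\eta K)^{-1/2}\sum_{t\in\mathbb Z}\check\chi(t/K-j)X_t .$$

The filter has frequency response $(K/\eta)^{1/2}\chi(K\omega)$, which is supported where $F_{2\pi/K}=0$. Hence, given $\xi$, the series $Z_j$ has spectral density $\tilde g_\xi$. In particular, any $N$ consecutive values are independent standard normals.

Let $Z_j^\circ$ be the same sum restricted to $|t/K-j|\le N/20$. For every $\xi$,

$$\|Z_j-Z_j^\circ\|_{L^2}\le C\sqrt K\exp(K/2-cN^\lambda)\le n^{-10}.\tag{20}$$

**Step 3: the sample carries information about $\xi$.** Let $\mathcal J$ be the set of integers in $[N/10,N/5]$. For $j\in\mathcal J$ and $1\le k\le d$, put

$$W_j=Z_{j+N+2d}-Z_j,\qquad U_{jk}=Z_{j-k}-Z_{j+k}.$$

With $c_\nu=(1-1/\nu)^2$, the covariance of $Z_{j+N+2d}$ and $Z_{j-k}$ is $c_\nu\hat\Psi_k$ for $|k|\le d$. Off the exceptional event, therefore,

$$E\{(W_j-(U\xi)_j)^2\mid\xi\}=1-c_\nu^2\|\Psi\|_2^2+\|1+V-c_\nu\Psi\|_2^2\le C\tau^4 .$$

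Define $W^\circ$ and $U^\circ$ in the same way from $Z^\circ$. The exceptional event and the errors (20) contribute $o(N\tau^4)$, so

$$E|W^\circ-U^\circ\xi|^2\le CN\tau^4.\tag{21}$$

The matrix $U^\circ$ is a function of $X_1^n=(X_1,\dots,X_n)$, which is independent of $\xi$. The vector $W^\circ$ is a function of $X_1^{n_1}$, where $n_1=\lfloor1.3n\rfloor$.

The matrix $U'U/(2|\mathcal J|)$ has mean $I$. Each of its entries combines four sample lag products of independent standard normals, so it has variance at most $C/N$. Its expected squared Frobenius distance from $I$ is thus at most $d/32$, if $c_1$ is small. By Markov's inequality, with probability at least $3/4$ it has $d'=\lceil d/2\rceil$ eigenvalues of size at least $1/2$. By (20), on an event $\mathcal A$ of probability at least $1/2$, the matrix $U^\circ$ has $d'$ singular values of size at least $\sqrt N/4$.

Given $X_1^n$, the projection of $\xi$ on the corresponding right singular vectors has law $N(0,\varsigma^2I_{d'})$. By (21), least squares estimates this projection with mean squared error at most $C\tau^4$, conditionally on $\mathcal A$. The Gaussian maximum entropy bound now gives, for the mutual information,

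$$I(\xi;X_1^{n_1})\ge\frac{d'}4\log\frac{d'\varsigma^2}{C\tau^4}\ge\frac{d'}4\log\frac{c\sqrt\nu}{\log n}\ge cN\log\nu.\tag{22}$$

**Step 4: information forces prediction error.** Let $B_t$ be the Bayes excess error at sample size $t$.

Consider the sequence $S=(\lfloor n^{1/3}\ell_t(f_\xi)\rfloor)_{D\le t<n_1}$. It is nondecreasing, so by (19) its entropy is at most $Cn^{1/3}\log n$.

Compare the true conditional law of $X_{t+1}$ with the normal law centered at the Bayes predictor and having variance $\exp(-n^{-1/3}S_t)$. The formula for Gaussian Kullback–Leibler divergence and (19) give

$$I(\xi;X_{t+1}\mid X_1^t,S)\le C(B_t+n^{-2/3}).$$

Since $X_1^D$ is independent of $\xi$, the chain rule yields

$$I(\xi;X_1^{n_1})\le Cn^{1/3}\log n+C\sum_{t=D}^{n_1-1}B_t .$$

As $N\ge\sqrt n$, comparison with (22) gives

$$\sum_{t=D}^{n_1-1}B_t\ge cn(\log\nu)/K.\tag{23}$$

All Gaussian excess errors are nonnegative, so the lemma follows. ∎

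*Proof of the lower bounds in Theorem 2.* For (a), apply Lemma 7 with $\nu=\lceil(\log n)^4\rceil$. Then $K\le Cn^a(\log n)^2$.

For (b), take two Gaussian AR(1) series with variance $w_0$ and coefficients $\pm c_2/\sqrt n$. For small $c_2$, their laws on $2n$ observations are within total variation distance $1/4$. Their oracles differ by $2c_2|X_t|/\sqrt n$, and $|X_t|\ge c$ with probability at least $1/2$. So the average of the two excess errors is at least $c/n$ for each $n\le t<2n$. ∎

*Proof of Theorem 1(b).* Take $\nu=n$ in Lemma 7. Then $K\le C\log n$, and so $\bar R_n\ge c$. It remains to place the difficulty at exactly sample size $n$. We do this by changing the delay.

First we make the unperturbed series autoregressive. Let $f_*=F_{2\pi/K}+\eta$. Direct differentiation gives $|F_\delta^{(k)}|\le C_k(1+|\log F_\delta|)^{C_k}F_\delta$. Since $\eta\ge n^{-C}$, it follows that

$$|f_*^{(k)}|\le(\log n)^{C_k}f_*,\qquad |(1/f_*)^{(k)}|\le\eta^{-1}(\log n)^{C_k}.$$

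So the Fourier sum of $1/f_*$ of order $\lfloor n/4\rfloor$ approximates it faster than any power of $n$, together with any fixed number of derivatives. Subtract the uniform error from this sum to obtain $P$ with $0<P\le1/f_*$.

The function $1/P-f_*$ is nonnegative and equally small. Add it to every density in (18). Its Fourier coefficients are at most $w_k/4$, so the envelope still holds. The change amounts to adding independent noise to the series, and this noise can be absorbed in (20). Bound (19) is unaffected. Thus (23) remains valid, and the unperturbed density $1/P$ is autoregressive of order at most $n/4$.

Now take any delay $D$, put $j=t+1-D\ge1$, and suppose that $D-j\ge n/4$. Split $X_1^{t+1}$ into two outer blocks of length $j$ and a middle block of length $D-j$. The parameter $\xi$ affects only the covariance between the outer blocks. At lag $D+k$ with $0\le k<j$, the perturbation equals $\eta c_\nu$ times the coefficient of $z^k$ in $z^{2dK}\Psi(z^K)$. This does not depend on $D$.

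Regress both outer blocks on the middle one. The regression coefficients do not depend on $\xi$, and the middle block is independent of $\xi$ and the residuals jointly. Under $1/P$, the two residual blocks are independent, and their covariances do not depend on the length of the middle block. The perturbation adds the cross-covariance just described.

Therefore the joint law of $\xi$ and the residuals depends on $(t,D)$ only through $j$. Predicting $X_{t+1}$ is equivalent to predicting the last residual from the others. So the Bayes excess error also depends only on $j$.

By (23), this error is at least $c$ for some $1\le j\le0.3n$. Choose $D=n+1-j$. Then $D-j\ge0.4n$ and $t=n$, so $R_n\ge c$. ∎

## References

- N. M. Babayan and M. S. Ginovyan. Asymptotic behavior of the prediction error for stationary sequences. *Probability Surveys*, 20:664–721, 2023.
- F. A. Berezin. Covariant and contravariant symbols of operators. *Mathematics of the USSR-Izvestiya*, 6:1117–1151, 1972.
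- P. J. Bickel and Y. R. Gel. Banded regularization of autocovariance matrices in application to parameter estimation and forecasting of time series. *Journal of the Royal Statistical Society B*, 73:711–728, 2011.
- A. Borichev, A. Kononova, and M. Sodin. Notes on the Szegő minimum problem. I. Measures with deep zeroes. arXiv:1902.00874, 2019.
- P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- T. T. Cai, Z. Ren, and H. H. Zhou. Optimal rates of convergence for estimating Toeplitz covariance matrices. *Probability Theory and Related Fields*, 156:101–143, 2013.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- M. Dereziński, F. Liang, and M. W. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. *NeurIPS*, 2020. arXiv:1912.04533.
- F. J. Dyson. Statistical theory of the energy levels of complex systems. II. *Journal of Mathematical Physics*, 3:157–165, 1962.
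- Y. C. Eldar, J. Li, C. Musco, and C. Musco. Sample efficient Toeplitz covariance estimation. *SODA*, 2020.
- A. Goldenshluger and A. Zeevi. Nonasymptotic bounds for autoregressive time series modeling. *Annals of Statistics*, 29:417–444, 2001.
- L. Györfi and G. Lugosi. Strategies for sequential prediction of stationary time series. In *Modeling Uncertainty*. Kluwer, 2002.
- Y. Han, T. Jiang, and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.
- R. J. Hyndman. Discussion of "High-dimensional autocovariance matrices and optimal linear prediction". *Electronic Journal of Statistics*, 9:792–796, 2015.
- C.-K. Ing and C.-Z. Wei. Order selection for same-realization predictions in autoregressive processes. *Annals of Statistics*, 33:2423–2474, 2005.
- K. Johansson. On Szegő's asymptotic formula for Toeplitz determinants and generalizations. *Bulletin des Sciences Mathématiques*, 112:257–304, 1988.
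- T. L. McMurry and D. N. Politis. High-dimensional autocovariance matrices and optimal linear prediction. *Electronic Journal of Statistics*, 9:753–788, 2015.
- F. Nazarov, M. Sodin, and A. Volberg. Lower bounds for quasianalytic functions, I. How to control smooth functions. *Mathematica Scandinavica*, 95:59–79, 2004.
- M. Shcherbina. Change of variables as a method to study general β-models: bulk universality. *Journal of Mathematical Physics*, 55:043504, 2014.
- B. Simon. *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society, 2005.
- W. B. Wu and M. Pourahmadi. Banding sample autocovariance matrices of stationary processes. *Statistica Sinica*, 19:1755–1768, 2009.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27:1564–1599, 1999.
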